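# RaSE without Coverage: Exact Risk and a Sharp Window for the Number of Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the misclassification rate of the random subspace ensemble (RaSE) classifier of Tian and Feng (2021) when no candidate subspace covers the signals. The base classifier is linear discriminant analysis. The model has two balanced Gaussian classes, $n$ observations, $p$ features and $s$ weak signals of unequal strength. For subspace sizes $D$ between $n/s$ and $(n/s)^2$, we show that the vote is asymptotically the independence rule weighted by RaSE's own selected proportions, and we obtain its risk in closed form. With independent features and enough weak learners, RaSE attains the Bayes risk if and only if the number $B_2$ of candidates per learner satisfies $\sqrt{p/n}\ll B_2\ll p/(sD)$. Existing guarantees require $B_2$ to be exponential in $s$. Below this window, and at every polynomial budget above it, the risk tends to $1/2$. No selection rule, even one that knows the signals, improves on the ratio information criterion at the lower edge. Inside the window every weak learner is asymptotically a coin toss, while the ensemble has zero training error.

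## 1. Introduction

Ensembles of classifiers trained on random low-dimensional views of the data are a standard tool in high dimensions. The views may be feature subsets (Ho, 1998) or dense random projections (Durrant and Kabán, 2015). Cannings and Samworth (2017) added a selection step: draw $B_1$ groups of $B_2$ projections, keep the best of each group, and let the resulting classifiers vote. Tian and Feng (2021) developed this scheme for sparse problems under the name RaSE. They score feature subsets by a ratio information criterion (RIC), and they rank each feature by the proportion $\eta_j$ of selected subsets that contain it.

The risk guarantees in the last two papers bound the excess risk of the ensemble by a multiple of that of one weak learner. Each learner must therefore be nearly optimal. For RaSE this means covering all $s$ signals, which needs subspaces of size $D\ge s$ and $B_2\gg\{(p-s+1)/D\}^s$. Smaller budgets are known to suffice for *finding* the signals. Tian and Feng (2023) screen marginally detectable signals with $B_2\asymp p/D$. Gataric et al. (2020) and Wang et al. (2023) recover supports from polynomially many axis-aligned projections and then refit. These results do not describe the vote.

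We ask what the vote computes when $B_2$ is far too small for coverage, and give four answers.

First, the two outputs of RaSE are linked. Once $D$ is polynomially larger than $n/s$, the centered average vote is asymptotically proportional to
$$\sum_{j=1}^p\eta_j\,\hat\delta_j\,(x_j-\bar x_j),$$
where $\hat\delta$ is the difference of the class means. This gives an exact risk formula in which $B_1$, $B_2$ and $D$ all appear.

Second, with independent features, RaSE is Bayes consistent exactly in the window $\sqrt{p/n}\ll B_2\ll p/(sD)$. For every polynomial growth rate of $p$ above $n$, and of $s$ below $n$, some $D$ makes the window nonempty.

Third, the lower edge is optimal over all selection rules and thresholds, including its constant.

Fourth, the optimal ensembles interpolate the training data, so training error cannot identify a good voting threshold.

The closest exact analyses are those of Niyazi et al. (2020, 2024), for discriminants on dense Gaussian projections, and LeJeune et al. (2020), for averages of subsampled least squares fits. There all dimensions grow proportionally, and the averaged fits behave like ridge estimators. Here the subspaces are a vanishing fraction of the features, and selection produces a sparse reweighting. The limiting rule is a weighted form of the independence rule of Bickel and Levina (2004), whose noise accumulation was quantified by Fan and Fan (2008). Our fourth result is an instance of benign overfitting (Bartlett et al., 2020). Its two weight levels resemble the model of Muthukumar et al. (2021), and Wyner et al. (2017) discuss interpolation by ensembles.

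Section 2 sets up the algorithm and the model. Section 3 states the results, Section 4 draws consequences for tuning, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Methodology

The classes have equal priors, and $x\mid y=r\sim N(\mu^{(r)},\Sigma)$ for $r=0,1$. The training set has $n/2$ independent observations from each class. The algorithm is invariant under shifting and rescaling single features. We may therefore take $\mu^{(1)}=-\mu^{(0)}=\delta/2$ and $\Sigma_{jj}=1$, so that $\Sigma=I$ covers all diagonal covariances. A vector indexed by a subset $S$ is padded with zeros when needed.

### 2.1 RaSE with Linear Discriminants

Let $\hat\delta=\hat\mu^{(1)}-\hat\mu^{(0)}$, let $\bar x$ be the overall mean, and let $\hat\Sigma$ be the pooled covariance with divisor $n$. For a subspace $S$ put
$$\beta_S=\hat\Sigma_{S,S}^{-1}\hat\delta_S,\qquad T_S=\beta_S^T\hat\delta .$$
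The base classifier is $\mathbb 1\{\beta_S^T(x-\bar x)>0\}$, and $\mathrm{RIC}_n(S)=-T_S+c_n(|S|+1)$ (Tian and Feng, 2021, Section 2.3).

Candidates are drawn independently from the uniform law $\mathbf P$ on subsets of size $D$, so the penalty $c_n$ plays no role. Proposition 8 treats random sizes. In each of $B_1$ groups of $B_2$ candidates the RIC minimizer is kept, with ties broken at random. Let $\nu_n(x)$ be the fraction of the kept classifiers that vote for class 1. Then $C_n^{RaSE}(x)=\mathbb 1\{\nu_n(x)>\alpha\}$, with $\alpha=1/2$ unless stated otherwise.

Given the training data, let $\mathbf Q$ denote the law of a selected subspace, and also expectation under that law. Define
$$\eta_j=\mathbf Q(j\in S),\qquad V(z)=\mathbf Q\,\mathrm{sign}(\beta_S^Tz).$$
As $B_1\to\infty$, the selected proportion of feature $j$ tends to $\eta_j$, and $2\nu_n(x)-1$ tends to $V(x-\bar x)$. We write $\mathrm ER$ for the misclassification rate averaged over all randomness.

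### 2.2 A Model with Many Weak Signals

**Assumption 1.** As $n\to\infty$, the following hold.

(i) The eigenvalues of $\Sigma$ lie in a fixed interval $[m,M]\subset(0,\infty)$.

(ii) $|\delta_j|=g(j/s)/\sqrt s$ for $j\in A=\{1,\dots,s\}$, and $\delta_j=0$ otherwise. The function $g:[0,1]\to(0,\infty)$ is fixed, continuous and strictly decreasing.

(iii) $p=n^{a+o(1)}$, $s=n^{b+o(1)}$ and $D=n^{d+o(1)}$, where $0<b,d<1$ and $a>\max(1,b+d)$. Also $B_1\to\infty$ and $B_2\le n^{O(1)}$.

(iv) Either $\Sigma=I$ or $B_2\ll p/D^2$.

We call the elements of $A$ signals. Condition (ii) lists them by strength, an order unknown to the algorithm, and gives $\|\delta\|\to\Delta=(\int_0^1g^2)^{1/2}$. When $\Sigma=I$, the set $A$ is the minimal discriminative set and the Bayes risk tends to $\Phi(-\Delta/2)$. When $d<b$, condition (iv) admits every covariance in (i) throughout the window and beyond it.

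## 3. Theoretical Studies

We use the abbreviations
$$\theta=D/p,\qquad \sigma^2=4D/n,\qquad \lambda=B_2s\theta .$$
Here $\sigma^2$ is the expected squared estimation error in $\hat\delta_S$, and $\lambda$ is the expected number of signal occurrences in one group. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and $a_n\lesssim b_n$ means $a_n=O(b_n)$.

### 3.1 The Vote and the Selected Proportions

**Theorem 1 (The vote is a weighted independence rule).** *Let Assumption 1 hold with $b+d>1$. Then $\max_{j\notin A}|\eta_j/\theta-1|=o_p(1)$. Put $v_j=\eta_j\hat\delta_j$, and let $z=x-\bar x$ for a test point $x$ from either class. Then*
$$\mathrm E\Big[\Big(V(z)-\sqrt{2/\pi}\;v^Tz/\sigma\Big)^2\,\Big|\,\hat\delta,\hat\Sigma\Big]=o_p\big(\|v\|^2/\sigma^2\big).\tag{1}$$

The condition $b+d>1$ says that estimation noise dominates each weak learner. This noise is nearly independent across learners, so it smooths their hard votes, as dither smooths a quantizer (Gray and Stockham, 1993).

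**Proposition 2 (Selected proportions of the signals).** *Let Assumption 1 hold with $1-b<d<2(1-b)$.*

*(i) If $\lambda=O(1)$, then $\max_{j\in A}|\eta_j/(B_2\theta)-e^{-\lambda j/s}|=o_p(1)$.*

*(ii) If $\lambda\to\infty$, then $\sum_{j\in A}\eta_j=o_p(\sqrt s\,\|\eta_A\|)$.*

For small $\lambda$, signals rarely meet in a group, and all are amplified by the same factor $B_2$. For large $\lambda$ they compete, and a vanishing fraction of them dominates.

### 3.2 Misclassification Rate of the RaSE Classifier

**Theorem 3 (Exact risk).** *Let Assumption 1 hold with $1-b<d<2(1-b)$, and put $\tilde\delta_j=e^{-jB_2D/p}\delta_j$. Then*
$$\mathrm ER(C_n^{RaSE})=\Phi\left(-\frac{\tilde\delta^T\delta}{2\sqrt{\tilde\delta^T\Sigma\tilde\delta+\dfrac{4\,\mathrm{Tr}(\Sigma^2)}{nB_2^2}+\dfrac{2\pi p^2}{nDB_1B_2^2}}}\right)+o(1).\tag{2}$$

The three terms under the root come from the signals, the other features, and the Monte Carlo error.

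**Corollary 4 (The window).** *In Theorem 3 let $\Sigma=I$. Then $\mathrm ER(C_n^{RaSE})-R(C_{Bayes})\to0$ if and only if*
$$\sqrt{\frac pn}\ll B_2\ll\frac p{sD}\qquad\text{and}\qquad B_1\gg\frac{p^2}{nDB_2^2}.\tag{3}$$
*If any one of these three relations is reversed, the risk tends to $1/2$.*

For any $a>1$ and $b\in(0,1)$, the window is nonempty when $d$ is slightly above $1-b$. In the same model, the conditions of Tian and Feng (2021, Sections 3.2 and 3.5) require $s^6\log p\ll n$ and a superpolynomial $B_2$.

Under (3), a selected subspace contains a signal with probability at most $\lambda\to0$. A weak learner thus has risk tending to $1/2$, and no bound through single learners can give Corollary 4. For general $\Sigma$, condition (3) yields the risk $\Phi\{-\|\delta\|^2/(2\sqrt{\delta^T\Sigma\delta})\}+o(1)$. This is the risk of the independence rule with known parameters.

### 3.3 Optimality of RIC

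**Theorem 5 (Lower bound for every selection rule).** *Let Assumption 1 hold with $\Sigma=I$ and $b+d>1$. Keep any $B_1$ of the $B_1B_2$ candidates and use any threshold $\alpha$. Both choices may depend on the training data, the candidates and the true parameters. The resulting vote $C$ of the base classifiers satisfies*
$$\mathrm ER(C)\ge\Phi\left(-\frac{\Delta^2}{2\sqrt{\Delta^2+4p/(nB_2^2)}}\right)-o(1).$$

In the setting of Theorem 3, RIC with majority vote attains this bound whenever $B_2\ll p/(sD)$ and $B_1\gg p/D$.

### 3.4 Interpolation and the Voting Threshold

**Theorem 6 (Interpolation).** *Let Assumption 1 hold with $b+d>1$, $B_2\log n\ll p/n$ and $B_1\gg(n/D)\log n$. Then, uniformly over the training points,*
$$\nu_n(x_i)=\frac12+(2y_i-1)\sqrt{\frac D{2\pi n}}\,\{1+o_p(1)\}.$$
*At a test point, $\nu_n(x)=1/2+o_p(\sqrt{D/n})$.*

Since $sD/n$ grows polynomially, (3) implies both conditions on $B_1$ and $B_2$. Hence every Bayes consistent ensemble in Corollary 4 has zero training error with probability tending to one.

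### 3.5 Impact of the Subspace Size

**Proposition 7 (Larger and smaller subspaces).** *Let Assumption 1 hold.*

*(i) If $d>2(1-b)$, then $\mathrm ER(C_n^{RaSE})\to1/2$.*

*(ii) Let $d<1-b$, $\Sigma=I$, $\sqrt{p/(sD)}\ll B_2\ll p/(sD)$ and $B_1\gg p/D$. Then*
$$\mathrm ER(C_n^{RaSE})\to\Phi\Big(-(2\pi)^{-1/2}\int_0^1g\Big)>\Phi(-\Delta/2).$$

In (i), one signal is too weak to change the RIC ranking. In (ii), there is too little dither, and the ensemble reduces to a sign test.

The window also exists for the default hierarchical uniform distribution, provided the penalty removes the leading bias $4|S|/n$ of $T_S$.

**Proposition 8 (Hierarchical uniform distribution).** *Let Assumption 1 hold with $\Sigma=I$, $D=\lfloor\sqrt n\rfloor$ and $1/2<b<3/4$. Draw the size of each candidate uniformly from $\{1,\dots,D\}$, and take $c_n=4/n$. If $\sqrt{p/n}\ll B_2\ll p/(sD)$ and $B_1\gg p/D$, then $\mathrm ER(C_n^{RaSE})-R(C_{Bayes})\to0$.*

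## 4. Computational and Practical Issues

### 4.1 Tuning Parameter Selection

In this model, spare computation should go to $B_1$. As an example, take $\Sigma=I$, $p=n^2$, $s=n^{0.6}$ and $D=\sqrt n$. The window is $n^{0.5}\ll B_2\ll n^{0.9}$, while the screening choice $B_2\asymp p/D$ gives limiting risk $1/2$. Cannings and Samworth (2017) noted a trade-off in $B_2$ in their upper bound, caused by error in the estimated criterion. The failure here has a different cause: RIC correctly prefers the strongest signals, and the others are crowded out.

More data can also hurt. In the example, $B_2=n^{0.7}$ and $B_1=n^2$ give the Bayes risk. Keep the distribution and all tuning parameters, but train on $n^{1.5}$ observations. By Proposition 7(ii), the limiting risk is then strictly larger.

Tian and Feng (2021) choose $\alpha$ to minimize training error. Under the conditions of Corollary 4 and (3), every threshold $1/2+\gamma\sqrt{D/(2\pi n)}$ with fixed $|\gamma|<1$ is a minimizer with probability tending to one. The choice $\gamma=0$ attains the Bayes risk. By Theorem 6, every other choice has limiting risk $1/2$.

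### 4.2 Computational Cost

When the window is nonempty, (3) can be met exactly when the total number of candidates satisfies $B_1B_2\gg ps/n$. This is achieved by taking $B_2$ just below the upper edge. RaSE can therefore be Bayes consistent after examining fewer subspaces than there are features.

## 5. Discussion

### 5.1 Summary

RaSE can be optimal without coverage. Mild selection amplifies all signals equally, estimation noise makes the average vote linear, and averaging combines signals that no learner sees together. Formula (2) measures the cost of selecting too little or too much.

### 5.2 Future Work

Our results are asymptotic, and we report no experiments. The proofs use Gaussian classes and an exactly balanced sample. The upper edge of the window relies on unequal signal strengths. For correlated features, the window gives the risk of the independence rule, which generally exceeds the Bayes risk. For random subspace sizes we prove only sufficiency, and only for one penalty. Other penalties, other base classifiers and the iterative algorithm remain to be studied.

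## Appendix A. Main Proofs

A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. We write $X\prec Y$ if $|X|\le(\log n)^CY$ for some $C$, outside an event of negligible probability. Here the probability is over the training data and an independent $S\sim\mathbf P$. The letters $c,C$ denote positive constants that may change. All $o(1)$ terms are uniform in $S$ and $j$. Put $\mathbf P_j=\mathbf P(\cdot\mid j\in S)$, and note that $\mathbf P_j\le p\mathbf P$ and $\mathbf Q\le B_2\mathbf P$.

The statistics $\hat\delta\sim N(\delta,4\Sigma/n)$, $\bar x\sim N(0,\Sigma/n)$ and $n\hat\Sigma\sim W_p(\Sigma,n-2)$ are independent. The pair $(\hat\delta,\hat\Sigma)$ determines $\mathbf Q$ and all $\beta_S$. Given this pair, $z=x-\bar x\sim N(\pm\delta/2,(1+1/n)\Sigma)$. As $V$ is odd, it suffices to treat the plus sign.

### A.1 Preliminary Lemmas

For independent columns, the first lemma is the read-$k$ bound of Finner (1992) and Gavinsky et al. (2015).

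**Lemma A.1.** *Let $X$ have independent Gaussian rows with covariance $\Sigma$. Let $h_i$ be finitely many bounded functions, with $h_i$ depending only on the columns in $J_i$. Suppose $q_i\ge0$ and $\sum_{i:j\in J_i}q_i\le\bar\eta$ for every $j$. With $r=M\bar\eta/m$ and $F=\sum_iq_ih_i$,*
$$\mathrm{Var}\,F\le r\sum_iq_i\mathrm{Var}\,h_i.$$
*If also $|h_i|\le1$ and $\sum_iq_i\le1$, then $\Pr(|F-\mathrm EF|>t)\le2e^{-t^2/(2r)}$.*

*Proof.* We use the Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998). If $P_i$ are orthogonal projections, $c_i>0$, $\sum c_iP_i=I$ and $Z$ is standard Gaussian, then
$$\mathrm E\prod_i f_i(P_iZ)^{c_i}\le\prod_i\{\mathrm Ef_i(P_iZ)\}^{c_i}\qquad\text{for }f_i\ge0.$$
The hypothesis may be weakened to $\sum c_iP_i\preceq I$, by adding rank-one projections with $f=1$.

Write $X=\mathrm EX+Z\Sigma^{1/2}$. The columns in $J$ are functions of $ZP_J$, where
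$$P_J=(\Sigma^{1/2})_{\cdot,J}\,\Sigma_{J,J}^{-1}\,(\Sigma^{1/2})_{J,\cdot}\preceq m^{-1}\Sigma^{1/2}\mathrm{diag}(\mathbb 1_J)\Sigma^{1/2}.$$
Hence $\sum q_iP_{J_i}\preceq rI$. Taking $c_i=q_i/r$ gives $\log\mathrm Ee^{tF}\le\sum(q_i/r)\log\mathrm Ee^{rth_i}$. Expanding at $t=0$ gives the variance bound, and Hoeffding's lemma gives the tail bound. ∎

Call $j\ne k$ *neighbors* if $|\Sigma_{jk}|>D^{-1/2}$. A feature has at most $M^2D$ neighbors. Let $\mathcal B$ be the family of subspaces that contain a signal and one of its neighbors. It is empty when $\Sigma=I$. Otherwise a union bound and Assumption 1(iv) give
$$\mathbf P(\mathcal B)+\max_j\mathbf P_j(\mathcal B)\lesssim D\theta+sD\theta^2=o(1/B_2).\tag{A.1}$$

Put $U_S=\|\hat\delta_S\|^2$, $c_0=n/(n-1-D)$ and $\varepsilon=n^{-c_1}\sqrt D/n$, where $c_1>0$ is a sufficiently small constant.

**Lemma A.2.** *Under Assumption 1,*
$$|S\cap A|\prec1,\qquad U_S-\sigma^2-\|\delta_S\|^2\prec\sqrt D/n+\|\delta_S\|/\sqrt n,\tag{A.2}$$
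$$T_S-c_0\hat\delta_S^T\Sigma_{S,S}^{-1}\hat\delta_S\prec U_S/\sqrt n,\qquad\|\beta_S-c_0\Sigma_{S,S}^{-1}\hat\delta_S\|_\infty\prec\sqrt{U_S/n}.\tag{A.3}$$
*If $b+d>1$, the following also hold outside an event of negligible probability.*

*(i) $\|\beta_S-\hat\delta_S\|=o(\sigma)$, and both $T_S$ and $\beta_S^T\Sigma\beta_S$ equal $(1+o(1))\sigma^2$.*

*(ii) For $j\in S\cap A$ we have $\beta_{S,j}-\hat\delta_j\prec s^{-1/2}$. If $S\notin\mathcal B$, this difference is $o(s^{-1/2})$.*

*(iii) If $S\notin\mathcal B$, then $|T_S/c_0-U_S|\le\varepsilon$.*

*For $S\cap A=\emptyset$, item (iii) does not need $b+d>1$.*

*Proof.* We have $\mathbf P(|S\cap A|\ge l)\le(s\theta)^l$ and $s\theta\le n^{-c}$. So $|S\cap A|\prec1$ and $\|\delta_S\|\prec s^{-1/2}$.

Let $\Gamma=\Sigma_{S,S}$ and write $\hat\delta_S=\delta_S+2n^{-1/2}\Gamma^{1/2}\zeta$, with $\zeta$ standard Gaussian. Gaussian tails give $f^T\zeta\prec\|f\|$ and $\zeta^TK\zeta-\mathrm{Tr}K\prec\|K\|_F$. Since $\mathrm{Tr}\,\Gamma=D$, (A.2) follows.

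Let $h=\Gamma^{-1/2}\hat\delta_S$ and $W=n\Gamma^{-1/2}\hat\Sigma_{S,S}\Gamma^{-1/2}$. For fixed $f\neq0$, $\|f\|^2/f^TW^{-1}f\sim\chi^2_{n-1-D}$ (Muirhead, 1982, Theorem 3.2.12). Polarization with unit vectors then gives
$$nf^TW^{-1}h-c_0f^Th\prec\|f\|\|h\|/\sqrt n.$$
Take $f=h$, and then take $f$ to be a column of $\Gamma^{-1/2}$. This proves (A.3).

Let $H=\Gamma-I$, which vanishes if $\Sigma=I$. Otherwise $D\theta\le1$ for large $n$. Then $\|H\|_F^2$ has mean at most $M^2$, and it changes by at most $2M^2$ when one element of $S$ is swapped. Azuma's inequality gives $\|H\|_F\prec D^{1/4}$. For $S\notin\mathcal B$ and $j\in S\cap A$, only non-neighbors contribute to the row $H_{j,\cdot}$. Their squared entries are at most $1/D$ and sum to at most $M^2$ over all features. The Chernoff bound for sampling without replacement (Hoeffding, 1963) gives $\|H_{j,\cdot}\|^2\prec1/D$.

Since $\Gamma^{-1}-I=-H\Gamma^{-1}$,
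$$\|(\Gamma^{-1}-I)\hat\delta_S\|\prec\|\delta_S\|+D^{1/4}/\sqrt n,\qquad\{(\Gamma^{-1}-I)\hat\delta_S\}_j\prec\|H_{j,\cdot}\|s^{-1/2}.$$
If $b+d>1$, then $s^{-1/2}\le n^{-c}\sigma$, so $\|h\|=(1+o(1))\sigma$. Together with (A.3) and $c_0=1+O(D/n)$, these bounds give (i) and (ii).

Finally,
$$\|h\|^2-U_S=-\delta_S^TH\Gamma^{-1}\delta_S-\frac4{\sqrt n}\delta_S^TH\Gamma^{-1/2}\zeta-\frac4n\zeta^TH\zeta .$$
For $S\notin\mathcal B$ the three terms are $\prec1/(s\sqrt D)$, $\prec(ns)^{-1/2}$ and $\prec D^{1/4}/n$, using $\mathrm{Tr}H=0$. The error in (A.3) is $\prec Dn^{-3/2}$. Each of these is polynomially smaller than $\sqrt D/n$, which proves (iii). If $S\cap A=\emptyset$, the first two terms vanish and $b+d>1$ is not used. ∎

Call $S$ *typical* if it satisfies the bounds of Lemma A.2. There is an event $\mathcal E$, determined by $(\hat\delta,\hat\Sigma)$ and of probability tending to one, on which:

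- the atypical subspaces have negligible $\mathbf P$-mass;
- $\|\hat\delta-\delta\|_\infty\le(\log n)/\sqrt n$ and $\|\hat\delta_{A^c}\|^2=(1+o(1))4p/n$;
- at least $cp$ features have $\hat\delta_j^2\le1/n$, and at least $cp$ have $\hat\delta_j^2\ge2/n$.

These follow from Markov's inequality, Gaussian tails and Lemma A.1, respectively. We work on $\mathcal E$ whenever we condition on the data. There $\hat\delta_j=(1+o(1))\delta_j$ on $A$, and $\hat\delta_j^2\le\varepsilon$ off $A$. Atypical subspaces are also negligible under $\mathbf P_j$ and $\mathbf Q$.

### A.2 Proof of Theorem 1

The next lemma shows that selection cannot detect a single small coordinate. Its first step adapts the chain argument of Erdős (1945).

**Lemma A.3.** *Suppose $\hat\delta_j^2\le\varepsilon$, and $|T_S/c_0-U_S|\le\varepsilon$ outside a family $\mathcal F$. Put $\varrho_j=\mathbf P(\mathcal F)+\mathbf P_j(\mathcal F)$. Up to a negligible term, uniformly in $t$,*
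$$\mathbf P_j(T_S\ge t)\le(1+o(1))\mathbf P(T_S>t)+O(\varrho_j).$$
*The same holds with $\mathbf P$ and $\mathbf P_j$ exchanged. If $B_2\varrho_j\to0$, then $\eta_j=(1+o(1))\theta$.*

*Proof.* We omit negligible terms. We first show that
$$\mathbf P(U_S\ge t-4\varepsilon)\le(1+o(1))\mathbf P(U_S\ge t).\tag{A.4}$$
Generate $S$ by drawing $D$ disjoint random pairs of features and keeping one member of each by a fair coin. Call a pair *useful* if its two values of $\hat\delta_k^2$ differ by at least $1/n$. Given the earlier pairs, each pair is useful with probability at least $c$. So we may assume that there are $N\ge cD$ useful pairs.

Condition on all pairs and on the coins of the pairs that are not useful. Let $K\sim\mathrm{Bin}(N,1/2)$ count the useful pairs whose larger member is kept, and let $f_k(t)=\Pr(U_S\ge t\mid K=k)$. Put $r=\lceil4n\varepsilon\rceil$. Switching $r$ further random useful pairs to their larger member raises $U_S$ by at least $4\varepsilon$. Hence $f_k(t-4\varepsilon)\le f_{k+r}(t)$.

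Values $k>N/2+\sqrt N\log n$ have negligible total probability. For all other $k$,
$$\binom Nk\Big/\binom N{k+r}\le\exp\{Cr(\sqrt N\log n+r)/N\}=1+o(1),$$
because $r\le n^{-c}\sqrt D$. Summing over $k$ proves (A.4).

Next, couple $\mathbf P$ with $\mathbf P_j$: if $j\notin S$, replace a uniformly chosen element of $S$ by $j$. This raises $U_S$ by at most $\varepsilon$. It lowers $U_S$ by at most $\varepsilon$ unless a signal is removed, which has probability $o(1)$ given a typical $S$. Thus
$$(1-o(1))\mathbf P(U_S\ge t+\varepsilon)\le\mathbf P_j(U_S\ge t)\le\mathbf P(U_S\ge t-\varepsilon).$$
Combine this with (A.4) and $|T_S/c_0-U_S|\le\varepsilon$ to obtain both tail comparisons.

Let $S_1$ be the first candidate in a group. By symmetry, $\Pr(S_1\text{ wins})=1/B_2$ and
$$\eta_j=B_2\theta\Pr(S_1\text{ wins}\mid j\in S_1).\tag{A.5}$$
Apply the tail comparisons with $t$ equal to the best score among the other candidates, and integrate over $t$. The conditional probability in (A.5) is then $(1+o(1))/B_2$. ∎

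**Lemma A.4.** *Let $b+d>1$. Then (1) holds for any law $\mathbf Q\le n^{O(1)}\mathbf P$, determined by $(\hat\delta,\hat\Sigma)$, such that $\eta_j=(1+o(1))\theta$ off $A$ and $\mathbf Q(j\in S,\,S\in\mathcal B)\le\theta$ for all $j$.*

*Proof.* The coordinates off $A$ give
$$\|v\|^2\ge\|v_{A^c}\|^2=(1+o(1))\,4\theta^2p/n=(1+o(1))\,\theta\sigma^2.\tag{A.6}$$
So we may delete the atypical subspaces, which changes $V$ and $v$ negligibly. Put $e_S=\beta_S-\hat\delta_S$. We claim that
$$\sum_j\eta_j\,\mathbf Qe_{S,j}^2=o(\|v\|^2).\tag{A.7}$$
By Lemma A.2(i), the terms with $j\notin A$ sum to $o(\theta\sigma^2)$. By Lemma A.2(ii), the terms with $j\in A$ and $S\notin\mathcal B$ sum to $o(\|\eta_A\|^2/s)=o(\|v\|^2)$. The remaining terms sum to at most
$$(\log n)^C\theta s^{-1}\sum_{j\in A}\eta_j\lesssim(\log n)^C\theta\|v\|\lesssim(\log n)^C\sqrt{n/p}\,\|v\|^2.$$
This proves (A.7). For any scalars $\gamma_S=1+o(1)$, Cauchy–Schwarz in each coordinate now gives
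$$\|\mathbf Q(\gamma_S\beta_S)-v\|^2\le\sum_j\eta_j\,\mathbf Q\{(\gamma_S\beta_S-\hat\delta_S)_j^2\}=o(\|v\|^2).\tag{A.8}$$

Write $\beta_S^Tz=\sigma_S(t_S+\xi_S)$, with $\xi_S$ standard Gaussian. Here $\sigma_S=(1+o(1))\sigma$, and $t_S=\beta_S^T\delta/(2\sigma_S)=O(\|\delta_S\|)=o(1)$. The Hermite expansion of the vote is
$$\mathrm{sign}(t_S+\xi_S)=\{2\Phi(t_S)-1\}+2\phi(t_S)\xi_S+r_S,$$
where $r_S$ contains only degrees two and higher, and $\mathrm Er_S^2\le1$. Up to factors $1+o(1)$, the first two terms are $\sqrt{2/\pi}\,\beta_S^T\delta/(2\sigma)$ and $\sqrt{2/\pi}\,\beta_S^T(z-\delta/2)/\sigma$. By (A.8), their $\mathbf Q$-averages sum to $\sqrt{2/\pi}\,v^Tz/\sigma$, with $L^2$ error $o(\|v\|/\sigma)$.

For the remainder, $|\mathrm Er_Sr_{S'}|\le\mathrm{Corr}(\xi_S,\xi_{S'})^2$. With $K=\mathbf Q\beta_S\beta_S^T$, this gives
$$\sigma^4\mathrm E(\mathbf Qr_S)^2\lesssim\mathrm{Tr}(K\Sigma K\Sigma)\lesssim\mathrm{Tr}K^2\le(\mathbf Q\otimes\mathbf Q)\big\{\|(\beta_S)_{S'}\|^2\|(\beta_{S'})_S\|^2\big\}.$$
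Outside a negligible set of pairs, $|S\cap S'|\le(\log n)^C(D\theta+1)$. For such pairs,
$$\|(\beta_{S'})_S\|^2\le2\|e_{S'}\|^2+2\|\hat\delta_{S\cap S'}\|^2=o(\sigma^2).$$
By (A.7), $(\mathbf Q\otimes\mathbf Q)\|(\beta_S)_{S'}\|^2=\sum_j\eta_j\mathbf Q\beta_{S,j}^2\lesssim\|v\|^2$. Hence $\mathrm E(\mathbf Qr_S)^2=o(\|v\|^2/\sigma^2)$. ∎

To prove Theorem 1, let $\mathcal F$ consist of $\mathcal B$ and the atypical subspaces. By (A.1) and Lemma A.3, $\eta_j=(1+o(1))\theta$ off $A$. Also $\mathbf Q(j\in S,\,S\in\mathcal B)\le B_2\theta\mathbf P_j(\mathcal B)=o(\theta)$. So Lemma A.4 applies. ∎

### A.3 Proof of Proposition 2

Since $d<2(1-b)$, Lemma A.2 gives, for typical $S\notin\mathcal B$,
$$s(T_S/c_0-\sigma^2)=\sum_{j\in S\cap A}g(j/s)^2+o(1).\tag{A.9}$$
By (A.1), this holds for all candidates in a group with probability $1-o(1)$, also given $j\in S_1$. Fix a small $\epsilon>0$.

(i) Condition on $j\in S_1$, where $j\in A$. With probability $1-o(1)$ no candidate has two signals, because $s\theta+B_2(s\theta)^2\to0$. By (A.9) and the assumptions on $g$, $S_1$ then wins if no other candidate contains a signal of index at most $j+\epsilon s$. It loses if another candidate contains one of index at most $j-\epsilon s$.

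Uniformly in $l\le s$, the other candidates all miss $\{1,\dots,l\}$ with probability
$$\{1-(1+o(1))l\theta\}^{B_2-1}=e^{-\lambda l/s}+o(1).$$
Use (A.5) and let $\epsilon\downarrow0$.

(ii) As $B_2$ is polynomial, we may pass to a subsequence on which $B_2(s\theta)^k\to\infty$ and $B_2(s\theta)^{k+1}=O(1)$, for some fixed $k\ge1$. Then
$$\sum_{j\in A}\eta_j=\mathbf Q|S\cap A|\le k+B_2\sum_{l>k}(s\theta)^l=O(1).$$
With probability at least some $c>0$, independent of $\epsilon$, no candidate has more than $k$ signals. One candidate has $k$ signals of index at most $\epsilon s$ with probability $(1+o(1))(\epsilon s\theta)^k/k!$. So some candidate in the group does, with probability $1-o(1)$.

On both events, (A.9) forces the winner to contain a signal of index at most $2\epsilon s$. Therefore
$$c-o(1)\le\sum_{j\le2\epsilon s}\eta_j\le\sqrt{2\epsilon s}\,\|\eta_A\|.$$
As $\epsilon$ is arbitrary, $\sqrt s\,\|\eta_A\|\to\infty$. ∎

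### A.4 Proof of Theorem 3 and Corollary 4

At first assume only $b+d>1$. Then $\|v\|^2\lesssim\theta\sigma^2+(\log n)^C/s=o(\sigma^2)$, so $V(z)=o_p(1)$ by Theorem 1. Given the data and $x$, the variable $2\nu_n(x)-1$ is an average of $B_1$ independent signs with mean $V(z)$. By the Berry–Esseen theorem, the error probability is $\Pr\{V(z)+G/\sqrt{B_1}<0\}+o(1)$, where $G$ is an independent standard Gaussian. Theorem 1 now gives
$$\mathrm ER(C_n^{RaSE})=\mathrm E\,\Phi\left(-\frac{v^T\delta}{2\sqrt{v^T\Sigma v+\pi\sigma^2/(2B_1)}}\right)+o(1).\tag{A.10}$$
By passing to subsequences, it suffices to treat $\lambda=O(1)$ and $\lambda\to\infty$.

If $\lambda=O(1)$, then $\|\tilde\delta\|\asymp1$. Proposition 2(i) and Theorem 1 give
$$\|v_A/(B_2\theta)-\tilde\delta\|=o_p(1),\qquad\|v_{A^c}/\theta-\hat\delta_{A^c}\|=o_p(\sqrt{p/n}).$$
By Chebyshev's inequality, $\hat\delta_{A^c}^T\Sigma\hat\delta_{A^c}=(1+o_p(1))4\,\mathrm{Tr}(\Sigma^2)/n$ and $\tilde\delta^T\Sigma\hat\delta_{A^c}=O_p(n^{-1/2})$. Dividing the numerator and denominator in (A.10) by $B_2\theta$ yields (2).

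If $\lambda\to\infty$, then $|v^T\delta|/\|v\|\lesssim\sum_{j\in A}\eta_j/(\sqrt s\|\eta_A\|)=o_p(1)$. So the risk tends to $1/2$. For $w_j=e^{-\lambda j/s}$ and each $\epsilon>0$, eventually
$$\sum_{j\le s}w_j\le2\sum_{j\le\epsilon s}w_j\le2\sqrt{\epsilon s}\,\|w\|.$$
Hence the right side of (2) also tends to $1/2$. This proves Theorem 3.

For the corollary, suppose $\lambda\to\lambda_0\in(0,\infty)$ along a subsequence. Then
$$\frac{\tilde\delta^T\delta}{\|\tilde\delta\|}\to\frac{\int_0^1e^{-\lambda_0u}g(u)^2du}{\{\int_0^1e^{-2\lambda_0u}g(u)^2du\}^{1/2}}<\Delta$$
by strict Cauchy–Schwarz. So consistency requires $\lambda\to0$. In that case $\|\tilde\delta-\delta\|\to0$, and consistency holds exactly when the last two terms under the root in (2) vanish. This is (3). If either term diverges, or $\lambda\to\infty$, the risk tends to $1/2$. ∎

### A.5 Proof of Theorem 5

Pass to a subsequence on which $B_2\sqrt{n/p}\to\kappa\in[0,\infty]$ and $B_1B_2\theta$ converges in $[0,\infty]$. If $\kappa=\infty$, the claim is the Bayes bound. If $B_1B_2\theta\to0$, the union $J$ of all candidates has $\mathrm E\|\delta_J\|^2\to0$. Since $C$ depends only on $x_J$, its risk then tends to $1/2$. So assume $\kappa<\infty$ and $B_1B_2\theta\gtrsim1$. Note that $B_2\theta=(\kappa/2+o(1))\sigma\sqrt\theta$.

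Let $N_j$ count the candidates that contain $j$. These counts are negatively correlated binomials with mean $B_1B_2\theta$. The empirical law $\hat{\mathbf Q}$ of the kept subspaces satisfies $\hat{\mathbf Q}(j\in S)\le N_j/B_1$. By the Chernoff and Chebyshev inequalities, with probability tending to one,
$$\max_j\hat{\mathbf Q}(j\in S)\le(\log n)^CB_2\theta=o(\sqrt\theta),\qquad\hat{\mathbf Q}\|\delta_S\|^2\le\{\kappa\Delta^2/2+o(1)\}\sigma\sqrt\theta.\tag{A.11}$$
Also $\beta_S^T\bar x\prec\sigma/\sqrt n$. By Markov's inequality, $\hat{\mathbf Q}$ gives negligible mass to subspaces that violate this bound or are atypical. Condition on everything except the test point.

We compare the class shift $\delta$ with a shorter shift. Fix $t\in[0,1]$ and $\epsilon>0$, and put
$$\tau=(1-t)\kappa\Delta^2/2+\epsilon,\qquad u=t\delta+\tau\sqrt\theta\,\hat\delta/\sigma .$$
Then $\|u\|^2\to t^2\Delta^2+\tau^2$. For $x\sim N(-\delta/2,I)$ let
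$$k_S=\mathrm{sign}\{\beta_S^T(x+u-\bar x)\}-\mathrm{sign}\{\beta_S^T(x+\delta-\bar x)\}.$$
Both arguments have mean $o(\sigma)$ and standard deviation $(1+o(1))\sigma$. By Lemma A.2(i) and (ii),
$$\sqrt{\pi/2}\;\mathrm Ek_S=(1+o(1))\tau\sqrt\theta-(1+o(1))(1-t)\|\delta_S\|^2/\sigma .$$
Moreover $\mathrm Ek_S^2=2|\mathrm Ek_S|$, because $k_S$ takes values in $\{0,2\}$ or in $\{0,-2\}$.

By (A.11), the mean of $\hat{\mathbf Q}k_S$ is at least $(\sqrt{2/\pi}\,\epsilon-o(1))\sqrt\theta$. By Lemma A.1, its variance is $o(\sqrt\theta)\cdot O(\sqrt\theta)=o(\theta)$. Thus $\hat{\mathbf Q}k_S>0$, and so $C(x+u)\ge C(x+\delta)$, with probability tending to one. The Neyman–Pearson lemma gives
$$2R(C)=\mathrm EC(x)+1-\mathrm EC(x+\delta)\ge\mathrm EC(x)+1-\mathrm EC(x+u)-o(1)\ge2\Phi(-\|u\|/2)-o(1).$$
Let $\epsilon\downarrow0$ and minimize over $t$. The minimum of $t^2\Delta^2+(1-t)^2\kappa^2\Delta^4/4$ is $\kappa^2\Delta^4/(\kappa^2\Delta^2+4)$, as required. ∎

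### A.6 Proof of Theorem 6

Let $Y$ be the $n\times p$ matrix of within-class residuals. Its columns lie in the $(n-2)$-dimensional space $\mathcal L$ orthogonal to the class indicators. Rotations of $\mathcal L$ preserve the law of the data, and they fix the class means and $\hat\Sigma$. Given these statistics, $Y\beta_S$ is therefore uniform on the sphere of radius $\sqrt{nT_S}$ in $\mathcal L$.

A coordinate vector projects onto $\mathcal L$ with squared length $1-2/n$. So $(Y\beta_S)_i$ has the law of $\sqrt{(n-2)T_S}\,\omega$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{n-2}$. Now
$$(2y_i-1)\beta_S^T(x_i-\bar x)=T_S/2+(2y_i-1)(Y\beta_S)_i.$$
The sign of this quantity has conditional mean $\Pr(\sqrt{n-2}\,|\omega|<\sqrt{T_S}/2)$. For typical $S$ this is $(1+o(1))\sigma/\sqrt{2\pi}$, because the density of $\sqrt{n-2}\,\omega$ converges locally uniformly to $\phi$. The selected subspace is atypical with negligible unconditional probability. Hence
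$$\mathrm E\{(2y_i-1)V(x_i-\bar x)\}=(1+o(1))\sigma/\sqrt{2\pi}.$$

Next, view $V(x_i-\bar x)$ as the average, over all possible groups, of the winner's vote. Each term depends only on the training columns in its group. A given column occurs in at most a fraction $B_2\theta$ of the groups. By Lemma A.1, a deviation of $\epsilon\sigma$ has probability at most $2\exp\{-c\epsilon^2p/(nB_2)\}$. By Hoeffding's inequality, a Monte Carlo deviation of that size has probability at most $2\exp(-2\epsilon^2B_1D/n)$. A union bound over $i$ proves the first claim.

For the second, $\|v\|\lesssim B_2\theta+\sigma\sqrt\theta=o(\sigma^2)$. Theorem 1 gives $2\nu_n(x)-1=O_p(\|v\|/\sigma+B_1^{-1/2})=o_p(\sigma)$. ∎

### A.7 Proof of Proposition 7

(i) Here $b+d>1$, and for small $c_1$ every feature has $\hat\delta_j^2\le\varepsilon$. Lemma A.3 gives $\eta_j=(1+o(1))\theta$ for all $j$. Thus $v^T\delta/\|v\|=O(\sqrt{n/p})$, and (A.10) applies.

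(ii) Now $\sigma^2\le n^{-c}/s$. By (A.2) and (A.3), typical subspaces have $T_S=\|\delta_S\|^2+o(1/s)$ and $\|\beta_S-\delta_S\|=o(s^{-1/2})$. Given that $S_1$ contains the signal $j$, no other signal occurrence appears in the group with probability $1-o(1)$, since $\lambda\to0$. So $q_j=\mathbf Q(S\cap A=\{j\})=(1+o(1))B_2\theta$.

Let $L=\sum_{j\in A}q_j\,\mathrm{sign}(\delta_jz_j)$. By the central limit theorem,
$$\sqrt s\,L/\lambda\ \Rightarrow\ N\Big((2\pi)^{-1/2}\int_0^1g,\ 1\Big).$$
It remains to show that $2\nu_n(x)-1-L=o_p(\lambda/\sqrt s)$. By hypothesis, $B_1^{-1}\ll\theta\ll\lambda^2/s$, which handles the Monte Carlo error.

Apply Lemma A.3, with $\mathcal F$ consisting of the atypical subspaces and those meeting $A$. It gives $\eta_j\lesssim\theta$ off $A$. By Lemma A.1, the subspaces without signals contribute mean zero and variance $O(\theta)$ to $V$.

If $S\cap A=\{j\}$, the vote minus $\mathrm{sign}(\delta_jz_j)$ has mean $o(s^{-1/2})$ and second moment $o(1)$. These subspaces have total mass at most $\lambda$. Subspaces with several signals have mass at most $\lambda s\theta$, and their votes have mean $O(\|\delta_S\|)\le(\log n)^Cs^{-1/2}$. The two kinds together contribute mean $o(\lambda/\sqrt s)$ to $V-L$. By Lemma A.1, they contribute variance $B_2\theta\cdot o(\lambda)=o(\lambda^2/s)$.

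The strict inequality follows from $\int g\le\Delta$ and $(2\pi)^{-1/2}<1/2$. ∎

### A.8 Proof of Proposition 8

RIC now maximizes $Z_S=T_S-4|S|/n$. The bounds (A.2) and (A.3) hold uniformly over sizes $k\le D$, and give
$$Z_S-\|\delta_S\|^2\prec\sqrt k/n+\|\delta_S\|/\sqrt n.$$
For typical $S$ this error is $o(1/s)$. As $\lambda\to0$, a candidate containing a signal wins with probability $1-o(1)$. Hence
$$\mathbf Q(j\in S,\ |S|=k)=(1+o(1))B_2k/(pD),\qquad j\in A.$$
Put $k_0=n^{1-b+\epsilon}$, with $\epsilon>0$ small. We split $V$ into three parts.

*Sizes $k\ge k_0$.* The proofs of Lemmas A.2–A.4 apply with $k$ in place of $D$. They are uniform over $k_0\le k\le D$, since every polynomial gap they use is bounded below there. The mass $m_k=\mathbf Q(|S|=k)$ is at least $n^{-O(1)}$ by the last display. Since $\mathcal B$ is empty, the tail comparisons in Lemma A.3 have negligible additive error. They give $\mathbf Q(j\in S\mid|S|=k)=(1+o(1))k/p$ off $A$.

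Apply Lemma A.4 to $\mathbf Q(\cdot\mid|S|=k)$. In $L^2$, size $k$ contributes
$$\gamma_k\{\delta^Tz+o(1)\}+O(m_k\sqrt\theta),\qquad\gamma_k=\frac{B_2\sqrt{nk}}{\sqrt{2\pi}\,pD}.$$
The sum $\gamma=\sum_{k\ge k_0}\gamma_k$ is of order $B_2\sqrt{nD}/p\gg\sqrt\theta$. So these sizes contribute $\gamma\{\delta^Tz+o(1)\}$.

*Smaller subspaces with a signal.* Let $\bar\eta=B_2k_0^2/(pD)$. These subspaces have total mass at most $s\bar\eta$, and those containing any given feature have mass at most $\bar\eta$. Each vote has mean $O(\|\delta_S\|)$. By Lemma A.1, their contribution has $L^2$ norm at most
$$(\log n)^C\sqrt s\,\bar\eta\le\gamma\,n^{2\epsilon+o(1)}\{n/(sD)\}^{3/2}=o(\gamma).$$

*Smaller subspaces without a signal.* The typical ones have $Z_S<\sqrt D/n$. For a signal-free subspace of size $k\ge D/2$, $Z_S=4(\chi_k^2-k)/n+o_p(\sqrt D/n)$. So one candidate has $Z_S\ge\sqrt D/n$ with unconditional probability bounded below. By Lemma A.1, this probability is at least $c$ given the data, with probability tending to one. The subspaces in this part therefore have mass at most $(1-c)^{B_2}$, up to a negligible term. This is negligible because $B_2\ge n^c$.

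Finally, $B_1^{-1/2}\ll\sqrt\theta\ll\gamma$. Hence $(2\nu_n(x)-1)/\gamma=\delta^Tz+o_p(1)$, and the risk tends to $\Phi(-\Delta/2)$. ∎

## References

K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 1989.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117, 2020.

P. J. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, 10, 2004.

T. I. Cannings and R. J. Samworth. Random-projection ensemble classification. *JRSS B*, 79, 2017.

R. J. Durrant and A. Kabán. Random projections as regularizers: learning a linear discriminant from fewer observations than dimensions. *Machine Learning*, 99, 2015.

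P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

J. Fan and Y. Fan. High-dimensional classification using features annealed independence rules. *Annals of Statistics*, 36, 2008.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

M. Gataric, T. Wang, and R. J. Samworth. Sparse principal component analysis via axis-aligned random projections. *JRSS B*, 82, 2020.

D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47, 2015.

R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Transactions on Information Theory*, 39, 1993.

T. K. Ho. The random subspace method for constructing decision forests. *IEEE TPAMI*, 20, 1998.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

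D. LeJeune, H. Javadi, and R. G. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR*, 22, 2021.

L. B. Niyazi, A. Kammoun, H. Dahrouj, M.-S. Alouini, and T. Y. Al-Naffouri. Asymptotic analysis of an ensemble of randomly projected linear discriminants. arXiv:2004.08217, 2020.

L. B. Niyazi, A. Kammoun, H. Dahrouj, M.-S. Alouini, and T. Y. Al-Naffouri. An asymptotic study of discriminant and vote-averaging schemes for randomly-projected linear discriminants. *JMLR*, 25, 2024.

Y. Tian and Y. Feng. RaSE: random subspace ensemble classification. *JMLR*, 22, 2021.

Y. Tian and Y. Feng. RaSE: a variable screening framework via random subspace ensembles. *JASA*, 118, 2023.

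T. Wang, E. Dobriban, M. Gataric, and R. J. Samworth. Sharp-SSL: selective high-dimensional axis-aligned random projections for semi-supervised learning. arXiv:2304.09154, 2023.

A. J. Wyner, M. Olson, J. Bleich, and D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *JMLR*, 18, 2017.
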